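\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\title{Convergence rates of randomised quasi-Monte Carlo for Black--Scholes
barrier options, uniformly in the number of monitoring dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measured convergence exponents of scrambled nets for frequently monitored
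barrier options stay close to the Monte Carlo value $-1/2$. We construct two
unbiased randomised rules with faster rates and with error bounds that do not
depend on the number $m$ of equally spaced dates. The first generates $n$ exact
paths of a fixed number of nondegenerately correlated Black--Scholes assets in
$O(mn^{1+\epsilon})$ operations, without seeing the contract. Its root mean
square error is $O(n^{-3/4+\epsilon})$ for every contract with a terminal
payoff of bounded variation and one upper barrier per asset, provided that the
log-barriers have a given Lipschitz constant and start a given distance above
the spot. This exponent is optimal. Already for one asset and
$m\ge16\sqrt n$, every method that sees the barrier only through the payoffs of
$n$ paths chosen in advance has error at least $cn^{-3/4}$ for some such
barrier. The second rule is told the barrier. It prices the single-asset
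arithmetic Asian call with a constant upper knock-out level with error
$O((\log n)^4/n)$ in $O(mn\log^4n)$ operations. Both rules choose the
increments of all paths jointly by vector balancing.
\end{abstract}

\section{Introduction}

A barrier option monitored at $m$ dates is the integral of a function that
jumps across at least $m$ hyperplanes. A rotation of the inputs can align one
hyperplane with an axis, and integrating out one input turns the jumps into
kinks, but neither makes the integrand smooth. Case~\cite{Case} measures the
consequence for an Asian call with an upper knock-out. Under the incremental,
Brownian bridge and principal-component constructions, the fitted exponent of
scrambled Sobol' points lies between $-0.496$ and $-0.546$. After
preintegration it is about $-0.556$, although the same device takes a digital
Asian option past $-1$.

These measurements leave open whether the slow rate belongs to the contract or
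to the rules. An answer for fixed $m$ says little, because a constant that
grows exponentially with $m$ hides any rate when there are hundreds of dates.
We therefore ask which exponents can be attained uniformly in $m$, at nearly
the cost of plain simulation. The question has two forms. A set of paths may
have to serve a whole family of contracts, as in the experiments
of~\cite{Case}, or it may be generated for one barrier. We prove:
\begin{itemize}
\item An error bound $O(n^{-3/4+\epsilon})$ for one set of $n$ equally weighted
  paths that serves all Lipschitz upper barriers starting away from the spot
  and all terminal payoffs of bounded variation, for a fixed number of assets
  (Theorem~\ref{thm:upper}).
\item A matching lower bound of order $n^{-3/4}$, for one asset and
  $m\ge16\sqrt n$, for every method that evaluates the payoff on $n$ paths
  chosen without knowledge of the barrier (Theorem~\ref{thm:lower}).
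\item An error bound $O((\log n)^4/n)$ for the single-asset barrier Asian call
  of~\cite{Case}, by a rule that uses the constant barrier level
  (Theorem~\ref{thm:asian}).
\end{itemize}
All three statements concern the Black--Scholes model with equally spaced
dates. The main step behind the first is Proposition~\ref{prop:approx}. It shows
that, up to a factor $n^\epsilon$, the event of staying below a Lipschitz
barrier is no harder to approximate than the region below a curve in the plane,
however many dates there are.

\subsection{Related work}

\emph{Barrier options and quasi-Monte Carlo.} For a class of discontinuous
integrands in dimension $m$, He and Wang~\cite{HeWang} bound the error of
scrambled nets by $O(n^{-1/2-1/(4m-2)+\epsilon})$, and the gain disappears as
$m$ grows. Glasserman and Staum~\cite{GS} condition every step on survival, and
our second rule uses their estimator. Achtsis, Cools and Nuyens~\cite{ACN} and
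Xie, He and Wang~\cite{XHW} combine conditioning with quasi-Monte Carlo for
barrier options. Ouyang, Dick and Ye~\cite{ODY} obtain bounds that are uniform
in the time step under assumptions on the derivatives of the payoff. We know of
no published rule with a proved exponent below $-1/2$, uniformly in $m$, for
the contracts treated here. For the class of all Lipschitz functionals of
Brownian motion no such exponent is possible~\cite{CDMR}.

\emph{Joint simulation of Markov chains.} Array-RQMC~\cite{LLT} and sequential
quasi-Monte Carlo~\cite{GC} advance $n$ copies of a chain together, by sorting
the states and matching them with a low-discrepancy set. Ben Abdellah, L'Ecuyer
and Puchhammer~\cite{BLP} study this approach numerically for option pricing.
Our rules also advance all paths together, with vector balancing in place of
the matching.

\emph{Vector balancing.} Kernel thinning~\cite{DM} and the algorithm of Bansal
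and Jiang~\cite{BJ} obtain quadrature rules by repeatedly halving a larger
random sample with balanced signs. Chen, Jha and Jiang~\cite{CJJ} analyse the
latter through Haar wavelets. We use the signs as binary digits of the
increments, so no path is discarded. They come from the self-balancing walk of
Alweiss, Liu and Sawhney~\cite{ALS}. The device of appending orthogonal
coordinates to control what the features miss is due to Harshaw et
al.~\cite{HSSZ}.

\emph{Other ingredients.} The peaks of Section~\ref{sec:peaks} are discrete
versions of the contact points of Lipschitz minorants studied by Abramson and
Evans~\cite{AE}. The weights on covers are those of context-tree
weighting~\cite{WST}. The counting of translates in Appendix~\ref{app:approx} is
related to the isolation lemma~\cite{MVV}, and the lower bound follows the
method of Bakhvalov~\cite{Bakh}.

\subsection{Notation}

There are $n\ge2$ paths, $d$ assets and $m$ dates $t_k=k\Delta$, where
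$\Delta=1/m$. We put $L=\lceil\log_2n\rceil+1$ and write $\Phi$ and $\varphi$
for the standard normal distribution function and density. Dyadic intervals
have the form $(j2^{-\ell},(j+1)2^{-\ell}]$, with level $\ell\ge0$, and dyadic
squares are products of two such intervals of equal level. Positive constants
$C$ and $c$ may change from line to line and may depend on the parameters fixed
in each statement. They never depend on $n$ or $m$. In operation counts,
arithmetic, rounding, elementary functions, $\Phi$, $\Phi^{-1}$ and uniform
random numbers have unit cost.

\section{The contracts}

\subsection{Barrier options on several assets}

The log-prices are $X(t)=\mu t+\Sigma^{1/2}W(t)$ for $0\le t\le1$, where $W$ is
a standard Brownian motion in $\R^d$ and $\Sigma$ is positive definite. Fix
$\Lambda>0$ and $b_*>0$. A barrier $b=(b_1,\dots,b_d)$ is \emph{admissible} if
each $b_q$ is $\Lambda$-Lipschitz on $[0,1]$ and $b_q(0)\ge b_*$. Omitting the
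discount factor, the payoff is
\begin{equation}\label{eq:payoff}
 f=\psi(X(1))\;\one\{X_q(t_k)<b_q(t_k)\text{ for all }q\le d,\ 1\le k\le m\}.
\end{equation}

A box is a product of intervals, bounded or not. The \emph{variation}
$\|F\|_V$ of a function is the infimum of the total masses of the signed
measures $\lambda$ on boxes for which $F=\int\one_Q\,\lambda(dQ)$. It bounds
$\sup|F|$, is submultiplicative, and does not increase under a monotone change
of one variable. A nonnegative monotone function of one variable has variation
equal to its supremum. We require $\|\psi\|_V<\infty$. Examples are digital
coupons and the worst-of put, whose payoff is
$\int_0^K\one\{\min_qS_q(1)<z\}\,dz$ in terms of the prices $S_q$.

Replacing $X_q$ by $-X_q$ turns an upper barrier into a lower one, so the side
of each barrier may be chosen in advance. Our bounds are uniform in $b$. A
barrier can therefore be removed by sending it to infinity, and knock-in
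contracts follow by subtraction.

\subsection{Barrier Asian call}

For one Black--Scholes asset $S$, a strike $K>0$ and a level $B>S(0)$, the
barrier contract of~\cite{Case} pays
\begin{equation}\label{eq:asian}
 \Bigl(\frac1m\sum_{k=1}^mS(t_k)-K\Bigr)^+\,
 \one\Bigl\{\max_{1\le k\le m}S(t_k)<B\Bigr\}.
\end{equation}

\section{Balanced simulation}

Both rules consist of successive \emph{draws}. A draw gives each path $i$ one
uniform number $u_i$, and it sees the past of that path through a feature
vector $\phi_i$. Algorithm~\ref{alg:draw} chooses the numbers digit by digit.
The symbols $e_J$ and $e_i$ denote orthonormal vectors indexed by intervals and
by paths.

\begin{algorithm}[h]
\caption{Balanced draw}\label{alg:draw}
\begin{algorithmic}[1]
\Require vectors $\phi_1,\dots,\phi_n$ of Euclidean norm at most $1$
\Ensure numbers $u_1,\dots,u_n$
\State $J_i\gets(0,1]$ for every $i$
\For{$s=0,\dots,\lceil\log_2n\rceil-1$}
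 \State choose signs $\varepsilon_i$ for the vectors
   $(\phi_i\otimes e_{J_i},\,e_i)/\sqrt2$ by the self-balancing walk, as
   specified in Appendix~\ref{app:draw}
 \State replace $J_i$ by its right half if $\varepsilon_i=1$ and by its left
   half otherwise
\EndFor
\State \Return independent uniform points $u_i\in J_i$
\end{algorithmic}
\end{algorithm}

For $G\in L^2(0,1)$ and a dyadic interval $J\subseteq(0,1]$, let $G[J]$ be half
the difference between the means of $G$ over the right and left halves of $J$.
Then $\sum_J|J|\,G[J]^2$ is the variance of $G$.

\begin{lemma}[proof in Appendix~\ref{app:draw}]\label{lem:draw}
Each $u_i$ is uniform on $(0,1)$. Let $G_1,\dots,G_n\in L^2(0,1)$, and let
$\omega_J$ be any vectors with $\omega_J=0$ for $|J|\le1/n$. Then
\[
 \E\Bigl(\sum_{i=1}^n\bigl(G_i(u_i)-\textstyle\int G_i\bigr)\Bigr)^2
 \le C\log n\displaystyle\sum_J\Bigl(|\omega_J|^2
   +|J|\sum_{i=1}^n\bigl(G_i[J]-\langle\omega_J,\phi_i\rangle\bigr)^2\Bigr).
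\]
\end{lemma}

The algorithm uses neither the $G_i$ nor the $\omega_J$. We shall take $G_i$ to
be the conditional price of path $i$ as a function of its next input. Its
coefficients can be written as $G[J]=\int T_J\,dG$, where
$T_J(u)=\dist(u,\R\setminus J)/|J|$. The sum $T_s$ of the $T_J$ of level $s$
satisfies $T_s(\Phi(z))\le\min\{1,2^s\Phi(-|z|)\}$, so
\begin{equation}\label{eq:tent}
 \sum_{j\in\mathbb Z}\ \sup_{j\le z\le j+1}T_s(\Phi(z))\le C\sqrt{s+1}.
\end{equation}

Points $x_1,\dots,x_n\in\R^p$ have the following \emph{rank features}. Sort the
points in each coordinate and group the ranks into dyadic blocks of $L$ sizes.
The vector $\chi_i$ has the entry $L^{-p/2}$ for each product of blocks that
contains $i$, and zeros elsewhere, so $|\chi_i|=1$. The points in a box form a
disjoint union of at most $(2L)^p$ such products. Hence every function $F$ of
finite variation has a vector $\omega$ with
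\begin{equation}\label{eq:rank}
 F(x_i)=\langle\omega,\chi_i\rangle\quad(1\le i\le n),
 \qquad|\omega|\le(2L)^p\,\|F\|_V .
\end{equation}

\section{One set of paths for every barrier}

\subsection{Peaks and covers}\label{sec:peaks}

A rule that does not know the barrier does not know which paths are still
alive. Its features must describe survival for all barriers at once. Dividing
$X$ and $b$ by $\Lambda$, we assume from now on that $\Lambda=1$.

Let $x$ be a real function on a finite set $D\subset(0,1]$. A date $t$
\emph{dominates} a date $\tau\ne t$ if $x(t)-x(\tau)\ge|t-\tau|$. This is a
strict partial order, and we call its maximal elements \emph{peaks}. For a
$1$-Lipschitz function $b$ put $\gap=b-x$. If $t$ dominates $\tau$, then
$\gap(t)\le\gap(\tau)$. Thus $x<b$ on $D$ exactly when $x<b$ at every peak. Any
two peaks satisfy
\begin{equation}\label{eq:peaks}
 |x(\tau)-x(\tau')|\le|\tau-\tau'|,\qquad
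 |\gap(\tau)-\gap(\tau')|\le2|\tau-\tau'|.
\end{equation}
We identify a peak with the point $(\tau,x(\tau))$. By \eqref{eq:peaks} the
peaks lie in at most two dyadic squares of side one, and these are adjacent.

A \emph{cover} of $x$ is a set $\mathcal S$ of disjoint dyadic squares, each
containing a peak and together containing all peaks. For $0<\theta<1$ its
weight is
\[
 \pi(\mathcal S)=\theta^{|\mathcal S|}(1-\theta)^{N(\mathcal S)},
\]
where $N(\mathcal S)$ counts the dyadic squares that strictly contain a member
of $\mathcal S$. Start from the unit squares that contain a peak. Keep each
square with probability $\theta$, and otherwise replace it by those of its four
children that contain a peak and treat them in the same way. This procedure
returns $\mathcal S$ with probability $\pi(\mathcal S)$, so the weights of the
covers of $x$ sum to one. A cover of a path in $\R^d$ is a $d$-tuple of covers
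of its coordinates, with the product weight.

\begin{proposition}[proof in Appendix~\ref{app:approx}]\label{prop:approx}
Fix $d,\mu,\Sigma,b_*$ and $\epsilon>0$. There are $\theta$ and $n_0$ with the
following property. For $n\ge n_0$, $1\le H\le n$, every finite
$D\subset(0,1]$ and every admissible $b$, there is a family $\mathcal G$ of at
most $n^\epsilon H$ covers, each of weight at least $n^{-\epsilon}$, such that
\[
 \sum_{\mathcal S\in\mathcal G}\one\{\mathcal S\text{ is a cover of }X|_D\}
 \le\one\{X_q<b_q\text{ on }D\text{ for all }q\},
\]
and the two sides differ with probability at most $n^\epsilon/H$.
\end{proposition}

The region below a Lipschitz curve in the unit square obeys the same relation:
of the order of $H$ dyadic squares fill it up to area $1/H$.

\subsection{The rule and its rate}

Let $c_1,\dots,c_d$ be the columns of $\Sigma^{1/2}$. To pass from $t_k$ to
$t_{k+1}$, add $\mu\Delta$ to every path and make $d$ balanced draws. Draw $q$
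adds $\sqrt\Delta\,\Phi^{-1}(u_i)\,c_q$ to path $i$ and uses the features
\begin{equation}\label{eq:features}
 \phi_i=\Bigl(\sqrt{\pi(\mathcal S)}\,
 \one\{\mathcal S\text{ is a cover of path $i$ on }t_1,\dots,t_k\}
 \Bigr)_{\pi(\mathcal S)\ge n^{-\epsilon}}\otimes\chi_i .
\end{equation}
Here $\theta$ comes from Proposition~\ref{prop:approx}, and the $\chi_i$ are the
rank features of the current positions. If $m>n^{12}$, run the rule with
$n^{12}$ dates and obtain the values at the $m$ required dates from independent
Brownian bridges.

\begin{theorem}[proof in Appendix~\ref{app:upper}]\label{thm:upper}
Fix $d$, $\mu$, a positive definite $\Sigma$, and $\Lambda,b_*,\epsilon>0$. For
all $n\ge2$ and $m\ge1$, the rule above, run with $\epsilon/2$ in place of
$\epsilon$, takes at most $Cmn^{1+\epsilon}$ operations and does not use $b$ or
$\psi$. Each of its paths $X^{(i)}$ has exactly the law of
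$(X(t_1),\dots,X(t_m))$. For every admissible $b$ and every $\psi$ of finite
variation, the payoff \eqref{eq:payoff} satisfies
\[
 \Bigl[\E\Bigl(\frac1n\sum_{i=1}^nf(X^{(i)})-\E f\Bigr)^2\Bigr]^{1/2}
 \le C\,\|\psi\|_V\,n^{-3/4+\epsilon}.
\]
The constant does not depend on $n$, $m$, $b$ or $\psi$.
\end{theorem}

A root mean square error $\delta$ therefore costs $O(m\,\delta^{-4/3-\epsilon})$
operations for every $\epsilon>0$, against order $m\,\delta^{-2}$ for plain
Monte Carlo.

\subsection{A lower bound}

\begin{theorem}[proof in Appendix~\ref{app:lower}]\label{thm:lower}
Let $d=1$ and $\psi=1$, fix $\mu$ and $\Sigma,\Lambda,b_*>0$, and let
$m\ge16\sqrt n$. Suppose that a method chooses $n$ paths at random, with any
joint law that does not depend on $b$. Suppose that it returns any function of
its random choices and of the $n$ values of $f$. Then its root mean square
error is at least $c\,n^{-3/4}$ for some admissible $b$.
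\end{theorem}

The theorem allows arbitrary point sets, path constructions and weights, as
well as biased and nonlinear estimates such as medians. With
Theorem~\ref{thm:upper} it shows that the best exponent attainable by such
methods, uniformly over dates and admissible barriers, is exactly $-3/4$.

\section{The barrier Asian call}\label{sec:asian}

A rule that knows the barrier is not subject to Theorem~\ref{thm:lower}. Put
$y_k=\log(B/S(t_k))$ and $\kappa=K/B$. We may assume $\kappa<1$, since
otherwise \eqref{eq:asian} vanishes. The $y_k$ form a random walk with
increments distributed as $\xi\sim\mathcal N(\nu\Delta,\sigma^2\Delta)$, where
$\sigma>0$ is the volatility and $\nu$ is a constant. For real $y$ and $a$ let
\[
 V_r(y,a)=\E\Bigl[\Bigl(a+\Delta\sum_{j=1}^re^{-y_j}-\kappa\Bigr)^+
 \one\{y_1,\dots,y_r>0\}\Bigm|y_0=y\Bigr].
\]
The expected payoff is $B\,V_m(y_0,0)$, and $V_1$ has a closed form of
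Black--Scholes type.

Let $p(y)=\PP(y+\xi>0)$, and define $Y(y,u)>0$ by
$\PP(y+\xi>Y(y,u))=u\,p(y)$. Each path starts from $(y,a,w)=(y_0,0,1)$. A
one-step survival move~\cite{GS} with input $u$ is
\[
 y'=Y(y,u),\qquad a'=a+\Delta e^{-y'},\qquad w'=w\,p(y).
\]
The rule makes $m-1$ such moves. The inputs of each move come from a balanced
draw with $\phi_i=w_i\chi_i$, where the $\chi_i$ are the rank features of the
points $(y_i,a_i)$ of the $n$ paths. It returns
$Bn^{-1}\sum_iw_iV_1(y_i,a_i)$.

\begin{theorem}[proof in Appendix~\ref{app:asian}]\label{thm:asian}
Fix the Black--Scholes parameters, $K>0$ and $B>S(0)$. For all $n\ge2$ and
$m\ge1$, this rule takes at most $Cmn(\log n)^4$ operations, is unbiased for the
expectation of \eqref{eq:asian}, and has root mean square error at most
$C(\log n)^4/n$. The constant does not depend on $n$ or $m$.
\end{theorem}

\section{Conclusions}

The exponents near $-1/2$ reported in~\cite{Case} are not forced by the
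barrier. The contract measured there admits the exponent $-1$, up to
logarithms, uniformly in the number of dates and at nearly linear cost. When one
set of paths must serve all Lipschitz barriers, the best uniform exponent is
$-3/4$, and it is also attained at nearly linear cost.

The results are asymptotic in $n$, and we have not tested the rules
numerically. The constants are not optimised, and those of
Theorem~\ref{thm:upper} grow with the number of assets. That theorem does not
cover two barriers on one asset or an Asian payoff. Theorem~\ref{thm:asian}
concerns one asset and a constant barrier, and we do not claim that its exponent
is optimal. The comparison throughout is among simulation rules. For few assets,
deterministic recursions are an alternative.

\appendix

\section{Proof of Lemma~\ref{lem:draw}}\label{app:draw}

The self-balancing walk treats vectors $v_1,\dots,v_n$ of norm at most one in
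turn. If $w$ is the current signed sum, it gives $v_i$ the sign $+1$ with
probability $\frac12-\langle w,v_i\rangle/(2\gamma)$, and it fails if
$|\langle w,v_i\rangle|>\gamma$. For $\gamma=30\log(n/\delta)$ it fails with
probability at most $\delta$. The final sum, replaced by zero on failure, is
dominated in the convex order by a centred Gaussian vector with covariance at
most $2\pi\gamma I$ \cite[Corollary~2.10, Lemma~2.11 and the proof of
Theorem~1.2]{ALS}. The number of operations is proportional to the number of
nonzero entries of the vectors, apart from the cost of locating those entries.

Take $\delta=n^{-2}$, use the signs $+1$ on failure, and finally multiply all
signs by one independent fair sign. The signed sum has norm at most $n$, so
\begin{equation}\label{eq:walk}
 \E\varepsilon_i=0,\qquad
 \E\Bigl\langle z,\sum_i\varepsilon_iv_i\Bigr\rangle^2\le C|z|^2\log n
 \quad\text{for every }z .
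\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:draw}]
Regard the last line of Algorithm~\ref{alg:draw} as further rounds with
independent signs. Let $\varepsilon_{i,s}$ and $J_{i,s}$ be the sign and the
interval of path $i$ in round $s$. Each sign is fair given all earlier rounds,
so $u_i$ is uniform. The Haar expansion gives
\[
 \sum_i\bigl(G_i(u_i)-\textstyle\int G_i\bigr)
 =\displaystyle\sum_{s\ge0}\sum_i\varepsilon_{i,s}\,G_i[J_{i,s}],
\]
and the inner sums are martingale differences. Put
$\rho_{i,J}=G_i[J]-\langle\omega_J,\phi_i\rangle$. If $2^s<n$, apply
\eqref{eq:walk}, conditionally on the earlier rounds, to
\[
 z=\sqrt2\,\Bigl(\sum_{|J|=2^{-s}}\omega_J\otimes e_J,\
 \sum_i\rho_{i,J_{i,s}}e_i\Bigr).
\]
Since $\langle z,v_i\rangle=G_i[J_{i,s}]$, the inner sum has conditional second
moment at most
$C\log n\,(\sum_{|J|=2^{-s}}|\omega_J|^2+\sum_i\rho_{i,J_{i,s}}^2)$. If
$2^s\ge n$, the same bound holds by independence. It remains to take
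expectations, using $\PP(J_{i,s}=J)=|J|$, and to sum over $s$.
\end{proof}

\section{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

The Cameron--Martin formula and H\"older's inequality give, for a standard
Brownian motion, a set $A$ of paths, a function $h$ with $h(0)=0$, and
$0<\eta<1$,
\begin{equation}\label{eq:cm}
 \PP(A)\le\PP(A+h)^{1-\eta}\exp\Bigl(\frac1{2\eta}\int_0^1h'(t)^2\,dt\Bigr).
\end{equation}
We take $\theta=\eta<1/8$ and choose $\eta$ at the end. In this appendix only
constants written $C_\eta$ depend on $\eta$, and $n$ is large.

\emph{Skeletons.} Fix a power of two $g_*\le\min\{b_*/4,1\}$ and put
$t_*=(\log n)^{-2}$. Call $X$ \emph{regular} if every coordinate satisfies
$|X_q|\le\log n$ on $[0,1]$ and $X_q<b_*/2$ on $[0,t_*]$. This fails with
probability at most $1/n$.

Consider one coordinate of a regular path that survives on $D$. Call a peak
$\tau$ \emph{low} if $\gap(\tau)\le g_*$. Once $t_*\le b_*/4$, all low peaks are
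later than $t_*$. For a low peak let $I(\tau)$ be the dyadic interval that
contains $\tau$ and satisfies
\[
 8|I(\tau)|<\gap(\tau)\le16|I(\tau)|.
\]
Call two intervals \emph{separated} if their distance is at least the larger of
their lengths. By any fixed rule choose a maximal family of pairwise separated
intervals among the $I(\tau)$. List it from left to right as $I_1,\dots,I_r$ and
call it the \emph{skeleton}.

Every $I(\tau)$ fails to be separated from some $I_i=I(\tau_i)$. If $g$ is the
larger of the two lengths, then $|\tau-\tau_i|<3g$. One of the two gaps exceeds
$8g$, so by \eqref{eq:peaks} both exceed $2g$. Hence
\begin{equation}\label{eq:attach}
 |I_i|/8<|I(\tau)|<8|I_i|,\qquad\dist(I(\tau),I_i)<8|I_i| .
\end{equation}

Write $g_i=|I_i|=2^{-\ell_i}$. For $i<r$ define $\delta_i=2^{-j_i}$ by
$\delta_i\le\dist(I_i,I_{i+1})<2\delta_i$, and put $j_0=j_r=0$. Separation gives
$j_i\le\min\{\ell_i,\ell_{i+1}\}$ for $1\le i<r$. The \emph{shape} of the
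skeleton is $(\ell_1,j_1,\dots,j_{r-1},\ell_r)$, and its \emph{length} is
\[
 S=\sum_{i=1}^r(\ell_i-j_{i-1})=\sum_{i=1}^r(\ell_i-j_i).
\]
The empty skeleton has $r=S=0$. Given the shape and the intervals before it,
$I_i$ has at most $2^{\ell_i-j_{i-1}}$ positions, so a shape belongs to at most
$2^S$ skeletons. The terms of the two sums are nonnegative and determine the
shape. The number of shapes with given $r$ and $S$ is therefore at most
\begin{equation}\label{eq:shapes}
 \binom{S+r}{r}^2\le(1+\eta)^{2(S+r)}\eta^{-2r}\le2^{3\eta S}(2/\eta)^{2r}.
\end{equation}

\emph{The probability of a shape.} Let $\sigma_0^2$ be the least eigenvalue of
$\Sigma$. In law $X=\sigma_0\widetilde W+U$, where $\widetilde W$ is a standard
Brownian motion in $\R^d$ independent of the continuous process $U$. Condition
on $U$. The coordinates of $X$ are then independent, and $Y=(X_q-b_q)/16$ is a
multiple of a Brownian motion plus a fixed function. A regular surviving path
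with skeleton $I=(I_1,\dots,I_r)$, $r\ge1$, has $Y$ in the set
\[
 A(I)=\{Y<0\text{ on }D,\text{ and each $I_i$ contains a date $t>t_*$ with }
 Y(t)\ge-g_i\}.
\]
Fix a shape. We construct many translates of each nonempty $A(I)$, and show
that all these translates, for all skeletons of the shape, have small overlap.

Let $e_i$ be the right end of $I_i$. Put $p_0=t_*$ and $p_i=e_i+\delta_i/2$ for
$1\le i<r$. For integers $0\le k_1\le\sqrt{t_*}/g_1$ and
$0\le k_{i+1}\le\sqrt{\delta_i}/g_{i+1}$ define the heights
\[
 h_1=\dist(p_0,I_1)+k_1g_1,\qquad h_{i+1}=h_i-\sqrt{\delta_i}-k_{i+1}g_{i+1}.
\]
Let $h=h_{I,k}$ be the continuous function with $h(0)=0$ that equals
$h_i-\dist(t,I_i)$ on $[p_{i-1},e_i]$, is linear on $[0,p_0]$ and on each
$[e_i,p_i]$, and has slope $-1$ after $e_r$. It rises by at most $\sqrt{t_*}$ on
$[0,p_0]$. On $[e_i,p_i]$ it falls by between $\sqrt{\delta_i}$ and
$4\sqrt{\delta_i}$, so its slope there is below $-1$. Elsewhere $|h'|\le1$.
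Hence $\int h'^2\le32r$. Since $h_{i+1}\le h_i-\sqrt{\delta_i}\le h_i-g_i$, we
also have
\begin{equation}\label{eq:profile}
 h(t)\le h_i-\min\{g_i,\dist(t,I_i)\}\quad\text{for }t\ge p_{i-1},
\end{equation}
with equality when $t\in I_i$.

Suppose that $Y'=Y+h_{I,k}$ with $Y\in A(I)$. By \eqref{eq:profile}, the maximum
of $Y'$ over the dates in $[p_{i-1},1]$ lies in $[h_i-g_i,h_i)$, and it is
attained at distance less than $g_i$ from $I_i$. The point $p_{i-1}$ is
determined by the shape and the preceding interval. Given $Y'$ and the pairs
$(I_l,k_l)$ with $l<i$, the position of the maximum therefore leaves at most
three choices for $I_i$, and its value then determines $k_i$. Thus every path
lies in at most $3^r$ of the sets $A(I)+h_{I,k}$.

The number $M$ of vectors $k$ depends only on the shape. Since
$\sum_i\delta_i\le1$ implies $\prod_i\delta_i\le1/(r-1)!$,
\[
 M\ge\frac{\sqrt{t_*}\prod_{i<r}\sqrt{\delta_i}}{\prod_{i\le r}g_i}
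 =\frac{2^S}{\log n}\prod_{i<r}\delta_i^{-1/2}
 \ge\frac{2^S\sqrt{(r-1)!}}{\log n}.
\]
Apply \eqref{eq:cm} to every pair $(I,k)$, and then H\"older's inequality to
the sum of at most $2^SM$ terms:
\[
 M\sum_I\PP(A(I)\mid U)\le C_\eta^r\sum_{I,k}\PP(A(I)+h_{I,k}\mid U)^{1-\eta}
 \le C_\eta^r\,(2^SM)^\eta\,3^r .
\]
For every shape it follows that
\[
 \sum_I\PP(A(I)\mid U)\le
 C_\eta^r\,((r-1)!)^{-1/4}\,2^{-(1-2\eta)S}\log n .
\]
Multiply by $2^{(1-6\eta)S+r/\eta}$ and sum over all shapes using
\eqref{eq:shapes}. The sum over $S$ is geometric, and the factorial makes the
sum over $r$ converge. With the empty skeleton included, the result is at most
$C_\eta\log n$. Let $\bar r$ and $\bar S$ be the totals of $r$ and $S$ over the
$d$ coordinates. Conditional independence gives
\[
 \E\bigl[2^{(1-6\eta)\bar S+\bar r/\eta};\ X\text{ is regular and survives}\bigr]
 \le C_\eta(\log n)^d .
\]
Call a path \emph{simple} if it is regular, survives, and has
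$\bar S\le\log_2H$ and $\bar r\le\eta\log_2n$. By Markov's inequality and
$H\le n$,
\begin{equation}\label{eq:simple}
 \PP(X\text{ survives and is not simple})\le C_\eta(\log n)^d\,n^{6\eta}/H .
\end{equation}

\emph{The family of covers.} The maximal dyadic squares inside
$\{(t,y):0<t\le1,\ y<b_q(t)\}$ partition that set. For a surviving path, those
that contain a peak form its \emph{canonical} cover. If a canonical cover is
also a cover of a second path, then the second path survives and has the same
canonical cover. Let $\mathcal G$ consist of the canonical covers of simple
paths. The inequality in the proposition then holds, and \eqref{eq:simple}
bounds the probability that it is strict.

We count $\mathcal G$ one coordinate at a time. Give each peak a \emph{small
square}, the dyadic square that contains it and has side $|I(\tau)|$ if the peak
is low and $g_*/16$ otherwise. The gap exceeds twice the side, so the small
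square lies below the barrier. The small squares therefore determine the
canonical cover. By \eqref{eq:attach} and $\gap(\tau)\le16|I(\tau)|$, the
skeleton leaves at most $Cr$ candidates for the small squares of low peaks. The
other small squares have a fixed side and lie in two adjacent unit squares, for
which regularity leaves $C\log n$ choices. Hence a canonical cover has at most
$C(r+1)$ members, and a skeleton is compatible with at most $C^{r+1}\log n$ of
them. Together with \eqref{eq:shapes}, this gives
\begin{equation}\label{eq:count}
 |\mathcal G|\le C(\log n)^{3d}\,H\,n^{3\eta}\,(C/\eta)^{2\eta\log_2n}.
\end{equation}

\emph{The weights.} Let $\mathcal T$ be the set of dyadic intervals that contain
some $I_i$. At a level $\ell\ge1$, divide the indices with $\ell_i\ge\ell$ into
runs, joining $i$ to $i+1$ when $j_i\ge\ell$. A run starts at $i$ exactly when
$j_{i-1}<\ell\le\ell_i$, so there are $S$ runs over all levels. A run spans a
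time of at most $2^{-\ell}+3\sum\delta_i$, where the sum is over its joins, so
it meets at most $3+3\cdot2^\ell\sum\delta_i$ intervals of level $\ell$. Since
$\sum_{\ell\le j_i}2^\ell\delta_i\le2$, we obtain $|\mathcal T|\le3S+6r+1$.

A square counted by $N(\mathcal S)$ strictly contains the small square of some
peak. At most $C$ such squares have side larger than $g_*/16$. Any other one, of
level $\ell$ say, strictly contains the small square of a low peak. It lies
within $C2^{-\ell}$ of the barrier, and by \eqref{eq:attach} its base lies
within $C2^{-\ell}$ of a member of $\mathcal T$ of level $\ell-2$. Thus
$N(\mathcal S)\le C(1+|\mathcal T|)\le C(S+r+1)$. Every $\mathcal S\in\mathcal G$
therefore satisfies
\begin{equation}\label{eq:weight}
 \pi(\mathcal S)\ge\eta^{C(1+\eta\log_2n)}(1-\eta)^{C\log_2n}.
\end{equation}
All powers of $n$ lost in \eqref{eq:simple}, \eqref{eq:count} and
\eqref{eq:weight} have exponents at most $C\eta\log(1/\eta)$. Choose $\eta$ so
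that this is below $\epsilon/2$, and then choose $n_0$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first bound the effect of one time step on the conditional price. Put
$\beta_r=r^{-1/2}\log^2(r+1)$.

\begin{lemma}\label{lem:coupling}
Let $Z=\Sigma^{1/2}W$ and $1\le r\le m$. Suppose that numbers $z_{q,j}$ satisfy
$z_{q,j'}-z_{q,j}\le C_0(j'-j)\Delta$ for $0\le j<j'<r$, and put
$M_q=\max_{0\le j<r}(Z_q(j\Delta)-z_{q,j})$. For $v\in\R^d$, the total variation
distance between the laws of $M$ and $M+v$ is at most
$C(1+|v|/\sqrt\Delta)\beta_r$, where $C$ depends only on $\Sigma$ and $C_0$.
\end{lemma}

\begin{proof}
We may assume $r\ge4$ and, by the triangle inequality, $0<|v|\le\sqrt\Delta$.
Couple $Z$ by reflection with a copy $Z'$ started at $v$~\cite{LR}. They agree
after a stopping time $T$ with $\PP(T>t)\le C|v|/\sqrt t$. The vector $M'$
formed from $Z'$ has the law of $M+v$. Put $j_*=\lceil T/\Delta\rceil$ and
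$\lambda=\log(r+1)$, so that $\PP(j_*\ge j)\le C/\sqrt j$.

Outside an event of probability $C/\sqrt r$, we have $j_*\le r/4$, and both
paths have norm at most $C\lambda\sqrt{2^i\Delta}$ on $[0,2^i\Delta]$ for all
$i\ge0$ with $2^i\le r$. Suppose this holds and $2^{i-1}<j_*\le2^i$. In both
maxima, every term before $j_*$ exceeds the common term at $j_*$ by at most
$C\lambda\sqrt{2^i\Delta}$. Hence $M\ne M'$ implies that for some $q$
\[
 \max_{0\le j\le r/2}\bigl(\widetilde Z_q(j\Delta)-C_0j\Delta\bigr)
 \le C\lambda\sqrt{2^i\Delta},
\]
where $\widetilde Z$ is the increment process after $j_*\Delta$, which is
independent of $j_*$. Outside an event of probability $C/r$, this maximum is
within $C\lambda\sqrt\Delta$ of the maximum over the whole interval
$[0,\lfloor r/2\rfloor\Delta]$. The latter is the maximum of a Brownian motion
with bounded drift, and its density is at most $C/\sqrt{r\Delta}$. The displayed
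event thus has probability at most $C\lambda\sqrt{2^i/r}$. Multiplying by
$\PP(j_*>2^{i-1})\le C2^{-i/2}$ and summing over $i$ gives
$\PP(M\ne M')\le C\beta_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We analyse the rule with parameter $\epsilon$ and obtain the bounds with
$2\epsilon$. The features \eqref{eq:features} have norm at most one. By
Lemma~\ref{lem:draw}, each input of a path is uniform given all earlier draws,
so every path has the exact law. We may assume $n\ge n_0$. By Minkowski's
inequality, inclusion--exclusion and a limit, it is enough to treat
$\psi(x)=\one\{x<\zeta\}$ with $\zeta\in\R^d$. Inequalities between vectors are
coordinatewise. Suppose first that $m\le n^{12}$.

\emph{One draw.} The sum over the paths of their conditional expected payoffs
is a martingale from $n\E f$ to $\sum_if(X^{(i)})$. Consider draw $q$ between
$t_k$ and $t_{k+1}$, and put $r=m-k$. Let $x_i$ be the current position of path
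$i$, and let $A_i$ indicate its survival at $t_1,\dots,t_k$. The martingale
increment is $\sum_i(G_i(u_i)-\int G_i)$, where
\[
 G_i(u)=A_i\,F\bigl(x_i+\sqrt\Delta\,\Phi^{-1}(u)\,c_q\bigr),\qquad
 F(x)=\PP(x+M<0).
\]
Here $M$ is a vector as in Lemma~\ref{lem:coupling}, plus an independent
Gaussian vector for the remaining draws of this step. Its thresholds are
$z_{l,j}=b_l(t_{k+1+j})-\mu_lj\Delta$, with $b_l(1)$ replaced by
$\min\{b_l(1),\zeta_l\}$. Lowering the last threshold preserves the hypothesis
of the lemma, and adding an independent vector preserves its conclusion.

Write $G_i[J]=A_i\gamma_J(x_i)$. We claim that
\begin{equation}\label{eq:gamma}
 \sum_{|J|=2^{-s}}\|\gamma_J\|_V^2\le C2^s\beta_r^2,\qquad
 \sup_x\sum_{|J|=2^{-s}}|\gamma_J(x)|\le C\beta_r\sqrt{s+1}.
\end{equation}
The function $F$ is a mixture of orthants under the law of $M$, so
Lemma~\ref{lem:coupling} gives
$\|F(\cdot+v)-F\|_V\le C(1+|v|/\sqrt\Delta)\beta_r$. Hence $\|\gamma_J\|_V$ is at
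most $C\beta_r$ times the mean of $1+|\Phi^{-1}|$ over $J$, and Jensen's
inequality gives the first bound.

For the second, fix $x$. The set of $z$ with $x+\sqrt\Delta\,zc_q+M<0$ is an
interval. Its finite ends are among the numbers
$z_l=-(x_l+M_l)/(\sqrt\Delta\,c_{q,l})$ with $c_{q,l}\ne0$. Thus
$\sum_{|J|=2^{-s}}|\gamma_J(x)|\le\sum_l\E\,T_s(\Phi(z_l))$. The probability
that $M_l$ lies in a half-open interval is a difference of two values of its
distribution function. By Lemma~\ref{lem:coupling}, $z_l$ therefore lies in any
unit interval with probability at most $C\beta_r$. Now \eqref{eq:tent} gives the
second bound.

If $2^s\le\sqrt n$, take $\mathcal G$ from Proposition~\ref{prop:approx} with
$D=\{t_1,\dots,t_k\}$ and $H=2^{-s}\sqrt n$. For $J$ of level $s$, let $\omega_J$
be the tensor product of
$(\pi(\mathcal S)^{-1/2}\one\{\mathcal S\in\mathcal G\})_{\mathcal S}$ with the
vector that represents $\gamma_J$ in \eqref{eq:rank}. Then
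$\langle\omega_J,\phi_i\rangle=A_i'\gamma_J(x_i)$, where $A_i'\in\{0,1\}$ and
$\PP(A_i'\ne A_i)\le n^\epsilon/H$. By \eqref{eq:gamma}, the expected
contribution of level $s$ to the sum in Lemma~\ref{lem:draw} is at most
\[
 C\beta_r^2\bigl(n^{2\epsilon}H\,L^{2d}\,2^s+2^{-s}(s+1)\,n^{1+\epsilon}/H\bigr)
 \le C\beta_r^2L^{2d}\,n^{1/2+2\epsilon}.
\]
If $2^s>\sqrt n$, take $\omega_J=0$. The contribution is then at most
$Cn2^{-s}(s+1)\beta_r^2$, and these terms sum to at most $CL\beta_r^2\sqrt n$.
The increment thus has second moment at most $C\beta_r^2n^{1/2+3\epsilon}$. Since
$\sum_{r\le m}\beta_r^2\le C(\log n)^5$, summing over the draws and dividing by
$n^2$ gives mean square error at most $Cn^{-3/2+4\epsilon}$.

\emph{Very fine monitoring.} Let $m>n^{12}$, and let $f'$ be the payoff
monitored at $n^{12}$ dates. Outside an event of probability $Cn^{-2}$, every
$X_q-b_q$ oscillates by less than $n^{-4}$ on all intervals of length $n^{-12}$.
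In that case $f\ne f'$ implies $|\max_{[0,1]}(X_q-b_q)|\le n^{-4}$ for some $q$.
Remove the Lipschitz drift by \eqref{eq:cm} with $\eta=1/2$. The maximum of a
Brownian motion has a bounded density, so this event has probability at most
$Cn^{-2}$. Hence $\E(f-f')^2\le Cn^{-2}$. Every path has the exact law, so the
root mean square errors for $f$ and $f'$ differ by at most $C/n$.

\emph{Cost.} The peaks of one coordinate form a stack. By \eqref{eq:peaks}, a
new date is either dominated by the last peak or becomes a peak and removes a
final segment of the old ones. A cover of weight at least $n^{-\epsilon}$ uses
only levels up to $C\log n$. For the occupied squares of these levels we store
the number of peaks they contain. Explore the keep-or-split decisions of
Section~\ref{sec:peaks}, and abandon a branch when its probability falls below
$n^{-\epsilon}$. The search has depth at most $C\log n$ and at most $n^\epsilon$
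live branches at each depth. Each $\phi_i$ has at most $n^\epsilon L^d$ nonzero
entries. With search trees to locate the entries, a draw costs at most
$Cn^{1+\epsilon}(\log n)^C$ operations on average over the steps. The Brownian
bridges cost $O(mn)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Again $\Lambda=1$, and we write $X(t)=\mu t+\sigma W(t)$. Divide $[1/2,1]$ into
$N=\lceil\sqrt n\rceil$ intervals of length $\eta=1/(2N)$. Let $\chi_j(t)$ be
the distance from $t$ to the complement of the $j$-th interval. Consider the
admissible barriers
\[
 b=\beta+\sum_{j=1}^N\xi_j\chi_j ,
\]
where the $\xi_j\in\{0,1\}$ are independent fair bits and $\beta$ is
independent and uniform on $[\beta_0,\beta_0+1]$. The constant $\beta_0\ge b_*$
is fixed below.

\emph{Every bit affects the price.} The middle half of interval $j$ contains at
least $m\eta/4$ dates, because $m\ge16\sqrt n$. For such a date $t_k$ let
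\[
 E_k=\{\beta\le X(t_k)<\beta+\eta/4,\quad
 X(t_i)\le X(t_k)-|t_i-t_k|\text{ for all }i\}.
\]
These events are disjoint. Since $\chi_j(t)\ge\eta/4-|t-t_k|$, a path in $E_k$
survives if and only if $\xi_j=1$.

A symmetric continuous random walk stays positive for $k\ge1$ steps with
probability $\binom{2k}{k}4^{-k}\ge1/(2\sqrt k)$, by the theorem of Sparre
Andersen~\cite{Feller}. If its variance is finite, its endpoint divided by
$\sqrt k$ is tight under this conditioning~\cite{Bolt}. Apply these facts on the
two sides of $t_k$. There is a constant $R$ such that the event
\[
 W(t_k)=\max_{0\le i\le m}W(t_i),\qquad\sigma W(t_k)\le R,\qquad
 W(t_k)-W(1)\le R
\]
has probability at least $c/m$. For some $y\in[0,R]$, the part of it on which
$y\le\sigma W(t_k)<y+\eta/4$ has probability at least $c\eta/m$.

Put $\beta_0=\max\{b_*,R+1\}$. Translate $W$ by the function $h$ with $h(0)=0$
for which $\mu t+\sigma h(t)$ has slope $(\beta-y)/t_k\ge1$ before $t_k$ and
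slope $-1$ afterwards. The translate of the last event lies in $E_k$. Both $h'$
and $\int h'\,dW$ are bounded on that event, so the Cameron--Martin formula
gives $\PP(E_k)\ge c\eta/m$ for every $\beta$. Changing $\xi_j$ from $0$ to $1$
therefore raises the price by at least $c\eta^2$, whatever the other bits are.

\emph{Many bits are not seen.} Condition on the random choices of the method.
The payoff of one of its paths can depend on the bits only if the maximum of
that path over the dates lies in $[\beta,\beta+\eta/2)$. The expected number of
such paths is at most $n\eta/2$. Given $\beta$, the payoff of each is either
zero or a product of some of the bits. Reveal the unknown bits of this product
one at a time, stopping at the first zero. This reveals at most two bits per
path on average, and hence at most $n\eta\le N/2$ bits in expectation.

Given $\beta$ and the revealed bits, the output of the method is fixed, and the
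other bits are independent and fair. By Bessel's inequality, the conditional
variance of the price is at least $(c\eta^2/2)^2$ times their number. The mean
square error, averaged over $b$, is therefore at least $cN\eta^4\ge cn^{-3/2}$.
\qed

\section{Proof of Theorem~\ref{thm:asian}}\label{app:asian}

Let $PF(y)=\E F(y+\xi)$ and
$U_r(y,a)=V_r(y,a+\Delta e^{-y})\one\{y>0\}$, so that $V_{r+1}=PU_r$.

\begin{lemma}\label{lem:var}
For $1\le r<m$ and $0\le a\le1$, the function $U_r(\cdot,a)$ is locally
absolutely continuous on $(0,\infty)$. A version of its derivative satisfies
$\|\partial_yU_r\|_V\le C/\sqrt{r\Delta}$ on $(0,\infty)\times[0,1]$.
\end{lemma}

\begin{proof}
Put $D_r=\partial_aV_r$ and $E_r=\partial_aU_r$, so that $D_r=PE_{r-1}$. For the
walk started at $y_0=y$,
\begin{align*}
 D_r(y,a)&=\PP\bigl(a+\Delta(e^{-y_1}+\dots+e^{-y_r})>\kappa,\
   y_1,\dots,y_r>0\bigr),\\
 E_{r-1}(y,a)&=\PP\bigl(a+\Delta(e^{-y_0}+\dots+e^{-y_{r-1}})>\kappa,\
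   y_0,\dots,y_{r-1}>0\bigr).
\end{align*}
Fix the partial sums $s_j=y_j-y_0$, and integrate the absolute difference of the
two indicators over $y\in\R$ and $|a|\le3$. Where both survival conditions hold,
the integral over $a$ is at most $\Delta(e^{-y_0}+e^{-y_r})$ with $y_0,y_r>0$.
This part contributes at most $2\Delta$. The set of $y$ where exactly one of
them holds has length at most
\[
 \Bigl(\min_{1\le j\le r}s_j-\min_{0\le j\le r}s_j\Bigr)
 +\Bigl(\min_{0\le j<r}s_j-\min_{0\le j\le r}s_j\Bigr).
\]
Kac's formula~\cite{Kac} states that
$\E\min_{0\le j\le r}s_j=-\sum_{j=1}^r\E s_j^-/j$. The two brackets therefore
have means $\E s_r^+/r$ and $\E s_r^-/r$. Since $r\Delta\le1$,
\begin{equation}\label{eq:lap}
 \int_{-3}^3\!\int_\R|PE_{r-1}-E_{r-1}|\,dy\,da
 \le2\Delta+6\,\E|s_r|/r\le C\sqrt{\Delta/r}.
\end{equation}

Next, every bounded $F$ satisfies
$\|(PF)''\|_1\le C\Delta^{-1}\|PF-F\|_1$. To see this, let $\zeta$ be the
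frequency multiplied by $\sigma\sqrt\Delta$, and put
$\lambda=\nu\sqrt\Delta/\sigma$ and $\omega=\zeta^2/2-\mathrm i\lambda\zeta$.
The operator $P$ has Fourier multiplier $e^{-\omega}$, and
$\sigma^2\Delta\,\partial_y^2P$ has multiplier
\[
 -\zeta^2e^{-\omega}=\frac{\zeta^2}{\omega}\cdot\frac{\omega}{e^\omega-1}
 \cdot(e^{-\omega}-1).
\]
The first factor is $2-2/(1+\mathrm i\zeta/(2\lambda))$, or $2$ if $\lambda=0$,
and is the transform of a measure of total mass at most $4$. The second is a
Schwartz function of $\zeta$, uniformly for bounded $\lambda$. This proves the
inequality, and \eqref{eq:lap} gives
\begin{equation}\label{eq:Dyy}
 \int_{-3}^3\!\int_\R|\partial_y^2D_r|\,dy\,da\le C/\sqrt{r\Delta}.
\end{equation}

Crude bounds suffice for the derivatives in $a$. The variables
$\Xi=\Delta\sum_{j=1}^re^{y_1-y_j}\ge\Delta$ and
$M=\max_{1\le j\le r}(y_1-y_j)$ are independent of $y_1$. With $z=\kappa-a>0$ we
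have $D_r=\PP(M<y_1<\log(\Xi/z))$, and $D_r$ does not depend on $a$ when
$z\le0$. If $\varrho$ is the density of $\xi$, then
\[
 \partial_aD_r=\E\bigl[z^{-1}\varrho(\log(\Xi/z)-y)\,
 \one\{0<z<\Xi e^{-M}\}\bigr].
\]
In the variable $x=\log(\Xi/z)-y$ the integrand is a truncation of the unimodal
function $\Xi^{-1}e^{y+x}\varrho(x)$. Reading derivatives as measures where
necessary, we obtain
\begin{equation}\label{eq:Da}
 \int|\partial_aD_r|\,da\le1,\qquad
 \int|\partial_y\partial_aD_r|\,da\le\frac C{\sqrt\Delta},\qquad
 \int|\partial_a^2D_r|\,da\le\frac{Ce^y}{\Delta^{3/2}}.
\end{equation}

For $y>0$ we have $E_r(y,a)=D_r(y,a+\Delta e^{-y})$. The chain rule, justified
by first mollifying in $a$, gives
\[
 \partial_y^2E_r=\partial_y^2D_r-2\Delta e^{-y}\partial_y\partial_aD_r
 +\Delta e^{-y}\partial_aD_r+\Delta^2e^{-2y}\partial_a^2D_r ,
\]
with the right side evaluated at $(y,a+\Delta e^{-y})$. By \eqref{eq:Dyy} and
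\eqref{eq:Da}, the total variation of $\partial_yE_r(\cdot,a')$ on $(0,\infty)$,
integrated over $|a'|\le1$, is at most $C/\sqrt{r\Delta}$. Since $E_r$ is
bounded, $\partial_yE_r(\cdot,a')$ tends to zero at infinity for almost every
$a'$. It is therefore a mixture of indicators $\one\{y<v\}$ whose total mass is
its total variation. Finally $U_r(y,-1)=0$, so
$U_r(y,a)=\int_{-1}^1\one\{a'<a\}E_r(y,a')\,da'$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asian}]
Consider the move after which $r$ dates remain, and put
\[
 G_i(u)=w_i\,p(y_i)\,U_r(Y(y_i,u),a_i).
\]
Then $\int G_i=w_iV_{r+1}(y_i,a_i)$, and $G_i(u_i)$ is the value of $w_iV_r$
after the move. By Lemma~\ref{lem:draw}, the sum of these values over the paths
is a martingale. In particular the rule is unbiased.

We have $G_i[J]=w_i\gamma_J(y_i,a_i)$, where
\[
 \gamma_J(y,a)=-\sigma\sqrt\Delta\int_0^1T_J(u)\,\frac{p(y)^2}{\varphi(z)}\,
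 (\partial_yU_r)(Y(y,u),a)\,du,\qquad\Phi(-z)=u\,p(y).
\]
Fix $u$. The map $y\mapsto Y(y,u)$ is increasing, because the truncated normal
laws have a monotone likelihood ratio. The factor
$p(y)^2/\varphi(z)=u^{-1}p(y)\,\Phi(-z)/\varphi(z)$ also increases with $y$,
because $z$ decreases and the Mills ratio is a decreasing function. Its limit is
$1/\varphi(\Phi^{-1}(u))$. By Lemma~\ref{lem:var} and \eqref{eq:tent},
\[
 \sum_{|J|=2^{-s}}\|\gamma_J\|_V
 \le\frac C{\sqrt r}\int_\R T_s(\Phi(z))\,dz\le C\sqrt{\frac{s+1}r}.
\]
For $2^s<n$ let $\omega_J$ represent $\gamma_J$ as in \eqref{eq:rank}, so that
$G_i[J]=\langle\omega_J,\phi_i\rangle$ exactly. Lemma~\ref{lem:draw} bounds the
second moment of the martingale increment by
\[
 \frac{CL}r\Bigl(\sum_{2^s<n}L^4(s+1)+\sum_{2^s\ge n}n2^{-s}(s+1)\Bigr)
 \le\frac{CL^7}r .
\]
The moves with $r\ge m/n^2$ therefore contribute at most $CL^8$ in total.

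Any remaining moves start from a date $t_k\ge1-2/n^2\ge1/2$. For them use
Lemma~\ref{lem:draw} with every $\omega_J=0$. They contribute at most $CLn$
times the expected conditional variance of the final value of one path, given
its state at $t_k$. Let $f$ be the payoff \eqref{eq:asian} divided by $B$. All
survival factors are at most one, so this quantity is at most the expected
conditional variance of $f$ at $t_k$ under the original law. That is at most
$\E(f-f_k)^2$, where
\[
 f_k=\Bigl(\Delta\sum_{j=1}^ke^{-y_j}-\kappa\Bigr)^+\one\{y_1,\dots,y_k>0\}.
\]
Both $f$ and $f_k$ lie in $[0,1]$, and they differ by at most $2/n^2$ unless the
first knock-out occurs after $t_k$. Such a knock-out requires
$0<y_k\le\max_{j>k}(y_k-y_j)$. The variable $y_k$ has a bounded density and is
independent of this maximum, whose positive part has mean at most $C/n$. Hence
$\E(f-f_k)^2\le C/n$, and the remaining moves contribute at most $CL$. Dividing
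by $n^2$ gives mean square error at most $CL^8/n^2$.

Each move needs two sorts and at most $L$ rounds on $n$ vectors with $L^2+1$
nonzero entries each. Locating an entry in a search tree costs $O(L)$, so the
total cost is $O(mnL^4)$.
\end{proof}

\end{document}
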